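# Approximate Fund Separation for Multiperiod Mean-Variance Portfolios with Power-Law Market Impact Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many fixed baskets of assets a multiperiod mean-variance investor needs to trade when price changes are iid and transaction costs grow as the $p$th power of the trade. For $1<p<2$, we show that $k$ baskets forgo at most a fraction of order $k^{-(p+1)}$ of the gain from trading, with a constant that depends only on $p$. This order is attained in the worst case. For quadratic costs, the worst-case loss is instead $\exp(-\Theta(\sqrt k))$. Finally, with an infinite horizon and $1<p\le2$, one basket computed from a single-period problem retains three quarters of the gain, and this fraction is sharp for $p=2$.

**Keywords:** Fund separation, market impact, multiperiod portfolio choice, worst-case utility loss.

**JEL Classification:** G11, C61.

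## 1 Introduction

Since Tobin (1958), it has been known that a mean-variance investor in a frictionless market needs only one risky fund. Transaction costs put this simplification in doubt. The investor must now choose a whole path of portfolios, and the composition of her trades may change from each period to the next.

The path is well understood when costs are quadratic. Gârleanu and Pedersen (2013) solve this case in closed form. In a related model, Guasoni and Weber (2018) decompose the policy into principal portfolios, as many as there are assets, that are traded at different speeds. Empirical estimates, however, favor cost exponents strictly between one and two (Almgren, Thum, Hauptmann, and Li, 2005). For such costs, Guasoni and Weber (2020) study one risky asset, and Bayraktar, Cayé, and Ekren (2021) derive small-cost expansions with many assets.

DeMiguel, Mei, and Nogales (2014), henceforth DMN, treat all exponents $p\in[1,2]$ in a model with iid price changes. In two cases their investor trades a single basket: with proportional costs she trades at most once, and with quadratic costs proportional to the covariance matrix she moves along a straight line. For intermediate exponents their computed trajectories are curved. We ask what this curvature is worth. *How much does the investor lose if all her trades must be combinations of $k$ fixed baskets, and does the answer worsen as assets are added?*

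We obtain three results. The first, and main, result concerns $1<p<2$. The worst-case fraction of the gain from trading lost with $k$ baskets is of exact order $k^{-(p+1)}$. The upper bound is uniform in the number of assets, the covariance and cost matrices, the horizon, and the discount rate. Under square-root price impact, $p=3/2$, a tolerance $\varepsilon$ therefore calls for on the order of $\varepsilon^{-2/5}$ baskets.

The second result shows that quadratic costs are exceptional. For $p=2$ the worst-case loss is $\exp(-\Theta(\sqrt k))$, so on the order of $\log^2(1/\varepsilon)$ baskets are needed.

The third result concerns one basket and an infinite horizon. A single-period problem with a rescaled cost parameter, executed along an explicit schedule, secures three quarters of the gain.

The closest worst-case analysis we know is that of Min, Maglaras, and Moallemi (2022). They bound the cost of separable execution for a risk-neutral liquidator facing linear, time-varying cross-impact. We know of no earlier dimension-free bound on the number of baskets for $1<p<2$.

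Our proofs borrow the shifted power functions used in the numerical analysis of the $p$-Laplacian (Barrett and Liu, 1993; Diening and Růžička, 2007). The standard regularity in that literature gives energy errors of second order in the mesh size, which would correspond here to $k^{-2}$. Reaching $p+1$ requires a finer estimate. It rests on a lattice inequality derived from the classical fact that $|x|^p$ is, up to a constant, a fundamental solution of the Riesz derivative of order $p+1$ (Gel'fand and Shilov, 1964). The quadratic case adapts the rational approximation of Newman (1964) and its use in low-rank approximation (Beckermann and Townsend, 2017). Amortizing costs within a single-period problem is a familiar rule of thumb (Grinold and Kahn, 2000); our third result attaches a guarantee to one version of it.

Section 2 sets up the problem. Sections 3 and 4 treat market impact and quadratic costs, Section 5 treats a single basket, and Section 6 concludes. All proofs are in the Appendix.

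## 2 General Framework

We work in the model of DMN, with $N$ risky assets.

**Assumption 1.** *Excess price changes are iid with mean $\mu$ and positive definite covariance matrix $\Sigma$. The cost matrix $\Lambda$ is symmetric positive definite, $\gamma,\kappa>0$, and $0\le\rho<1$. The horizon $T$ is finite or, if $\rho>0$, possibly infinite.*

Write $\delta=1-\rho$. Given initial holdings $x_0$, a policy is a deterministic sequence $x_t\in\mathbb R^N$ with utility

$$U(x)=\sum_{t=1}^T\Big[\delta^t\big(x_t^\top\mu-\tfrac\gamma2x_t^\top\Sigma x_t\big)-\delta^{t-1}\kappa\|\Lambda^{1/p}(x_t-x_{t-1})\|_p^p\Big].\tag{1}$$

If $T=\infty$, discounted variance and costs must be finite. A *$k$-fund policy* has the form

$$x_t=x_0+\sum_{j=1}^k s_{j,t}\,y_j,\tag{2}$$

where the vectors $y_j\in\mathbb R^N$ are the *funds*, or baskets, and the scalar sequences $s_j$ are the *schedules*. Costs are still charged on the net trades in the underlying assets.

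Let $U^*$ be the optimal utility and $U^0$ the utility of never trading. We exclude the trivial case $U^*=U^0$, and define the *loss* of a policy as

$$\frac{U^*-U(x)}{U^*-U^0}.$$

For an investor who starts in cash, this is the relative utility loss used by DMN. Let $\varepsilon_k(p)$ be the supremum, over all $N$, $x_0$, and parameters satisfying Assumption 1, of the infimum of the losses of $k$-fund policies.

## 3 Market Impact Costs

### 3.1 A universal trading calendar

The following theorem shows that a few funds suffice, and that their schedules can be fixed before the market is known.

**Theorem 1.** *Let Assumption 1 hold and let $1<p<2$. There is a constant $K_p$, depending only on $p$, with the following property. For every $k\ge1$ there are $k$ schedules, depending only on $(k,p,T,\rho)$, such that in every market some choice of funds in (2) has loss at most $K_p\,k^{-(p+1)}$.*

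Three remarks may help. First, the policy in the proof is simple. It cuts time into blocks, which are shorter near the start and near a finite horizon. Apart from an initial and a final segment, it replaces the optimal trades in each block by their least-squares linear trend.

Second, the investor need not compute the optimal policy. Since the schedules are known, the best funds solve a concave program in $kN$ variables.

Third, the exponent has an intuitive reading. The cost function has infinite curvature where the trade in an asset changes sign. In a block of relative length $1/k$, a simple reversal involves costs of order $\int_0^{1/k}t^p\,dt$. Nothing evident limits the number of reversals when there are many assets, and the main work in the proof is to bound their combined effect.

### 3.2 The worst case

The rate cannot be improved, even if the schedules are also tailored to the market and there is no cross-impact.

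**Theorem 2.** *Let $1<p<2$. There is a constant $K'_p$ such that, for every $k\ge1$, there is a market satisfying Assumption 1 with $\Lambda=I$, $x_0=0$, $T=\infty$, and $N\le K'_p\,k$, in which every $k$-fund policy has loss at least $k^{-(p+1)}/K'_p$.*

Theorems 1 and 2 together answer our question.

**Corollary 1.** *For each fixed $p\in(1,2)$, we have $\varepsilon_k(p)=\Theta(k^{-(p+1)})$. Thus $\Theta(\varepsilon^{-1/(p+1)})$ funds are necessary and sufficient to guarantee a loss of at most $\varepsilon$.*

The markets in Theorem 2 have ill-conditioned covariance matrices, which force hedging trades to reverse at many different dates. We do not claim that they are typical, and we have not optimized the constants.

## 4 Quadratic Transaction Costs

Letting $p$ increase to two in Corollary 1 suggests a loss of order $k^{-3}$. The actual loss at $p=2$ is much smaller.

**Theorem 3.** *There are absolute constants $K,\eta>0$ such that, for all $k\ge1$,*

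$$e^{-K\sqrt k}\le\varepsilon_k(2)\le Ke^{-\eta\sqrt k}.$$

No relation between $\Lambda$ and $\Sigma$ is required. A quadratic specification, adopted for tractability, can therefore greatly understate the number of funds needed for high accuracy.

## 5 A Single Fund

DMN find that repeatedly solving the single-period problem can be costly. The next result shows that solving it once, with a different cost parameter, has a uniform guarantee.

**Proposition 1.** *Let Assumption 1 hold with $T=\infty$ and $1<p\le2$. Let $\hat x$ maximize*

$$\delta\big(x^\top\mu-\tfrac\gamma2x^\top\Sigma x\big)-\rho^p\kappa\|\Lambda^{1/p}(x-x_0)\|_p^p.$$

1. *The policy $x_t=x_0+\dfrac{1+\delta+\delta^2}{1+\delta}(1-\delta^t)(\hat x-x_0)$ has loss at most $\delta/(1+\delta)^2\le1/4$.*
2. *For $p=2$, no constant below $1/4$ bounds the loss of the best one-fund policy over all such markets, even with two assets.*

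## 6 Conclusions

With iid price changes and power-law impact costs, the number of baskets needed for a given accuracy is bounded independently of the number of assets. Its worst-case order is $\varepsilon^{-1/(p+1)}$ for $1<p<2$ and $\log^2(1/\varepsilon)$ for $p=2$. Our arguments use the constancy of investment opportunities and do not cover predictable price changes.

## Appendix: Proofs

The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $p$, as does the meaning of "large $n$." We set $1/\rho=\infty$ if $\rho=0$.

### Preliminaries

Put $z_t=\kappa^{1/p}\Lambda^{1/p}(x_t-x_0)$ and $\Delta z_t=z_t-z_{t-1}$. Then $U(x)-U^0$ equals

$$\mathcal G(z)=\sum_{t=1}^T\delta^{t-1}\big[m\cdot z_t-Q(z_t)-C(\Delta z_t)\big],\qquad Q(z)=\tfrac12z^\top Az,\quad C(v)=\|v\|_p^p,$$

for a vector $m$ and a positive definite matrix $A$. Every such pair arises from a market with $\Lambda=I$ and $x_0=0$. For use in Theorem 2, these preliminaries also allow $A$ to be semidefinite and $z_t$ to be confined to a subspace $E$.

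For $p>1$ there is a unique maximizer $u$. For $T=\infty$, existence follows by writing $\sum\delta^{t-1}m\cdot z_t=\rho^{-1}\sum\delta^{t-1}m\cdot\Delta z_t$. Each bracket is then bounded above and coercive in $\Delta z_t$, so Fatou's lemma applies to a pointwise limit of a maximizing sequence. Uniqueness follows from strict convexity of $C$.

Define

$$G=\mathcal G(u),\quad v_t=\Delta u_t,\quad \pi_t=\nabla C(v_t),\quad C_t=C(v_t),\quad c_t=(p-1)C_t,\quad g_t=m\cdot u_t-Q(u_t),$$

with $v_{T+1}=0$. Let $D(w,v)=C(w)-C(v)-\nabla C(v)\cdot(w-v)$. The first variation vanishes at $u$, so

$$\pi_t-\delta\pi_{t+1}=m-Au_t\pmod{E^\perp},\tag{A1}$$

$$G-\mathcal G(z)=\sum_t\delta^{t-1}\big[Q(z_t-u_t)+D(\Delta z_t,v_t)\big].\tag{A2}$$

Taking $z=0$ gives $G=\sum_t\delta^{t-1}[Q(u_t)+c_t]$. Homogeneity of $C$ gives

$$\pi_s\cdot v_t=C_t+c_s-D(v_t,v_s).\tag{A3}$$

For $w\ge0$ let $\phi(a;w)=(|a|+w)^{p-2}w^2$, and let $F(v)_i=|v_i|^{p/2}\operatorname{sgn}v_i$. We use the standard coordinatewise equivalences (see Diening and Růžička, 2007)

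$$D(w,v)\asymp\sum_i\phi(v_i;|w_i-v_i|)\asymp|F(w)-F(v)|^2.\tag{A4}$$

In particular, $D(w,v)\asymp D(v,w)$. The function $\phi(a;\cdot)$ is convex and increasing, $\phi(a;2w)\le4\phi(a;w)$, and

$$\phi(a;w)\le w^p\lesssim\phi(a;w)+|a|^p,\qquad \phi(a;w)\le2\phi(a';w)+\phi(a;|a-a'|).\tag{A5}$$

For the last inequality, note that either $w\le|a-a'|$ or $|a'|+w\le2(|a|+w)$.

Finally, let $\tau_t=1+\delta+\dots+\delta^{t-1}\asymp\min\{t,1/\rho\}$, $\tau=\tau_T$, $\Gamma=G/\tau$, and

$$e_t=2Q(v_t)+D(v_t,v_{t-1})+\delta D(v_t,v_{t+1})\qquad(2\le t\le T).$$

**Lemma 1.**

1. *$C_t$ is nonincreasing, $C_1\lesssim\Gamma$, and $\sum_{t\ge2}\tau_te_t\lesssim\Gamma$.*
2. *$|g_t-g_s|\lesssim\Gamma(1+\rho|t-s|)$ for $s,t\ge0$.*
3. *$Q(u_t-u_s)\lesssim\Gamma(t-s)/\tau_s$ for $1\le s\le t$, and $Q(u_t)\lesssim\Gamma$ for $t\le1/\rho$.*

*Proof.* **Part 1.** Subtract (A1) at $t$ from (A1) at $t-1$ and multiply by $v_t$. With $d_t=c_{t-1}-c_t$, identity (A3) gives $d_t=e_t+\delta d_{t+1}$. Now $d_{T+1}\ge0$ if $T<\infty$, and $\delta^sd_s\to0$ if $T=\infty$. Hence $d_t\ge\sum_{s\ge t}\delta^{s-t}e_s\ge0$. Summing over $t\ge2$ gives $\sum_s\tau_{s-1}e_s\le c_1$.

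It remains to bound $c_1$. By (A1) and (A3),

$$g_t-g_{t-1}=\rho pC_t+\delta(c_t-c_{t+1})+\delta D(v_t,v_{t+1})+Q(v_t)\ge c_t-c_{t+1}.\tag{A6}$$

Thus $g_t\ge c_1-c_t$, and

$$\tau c_1\le\sum_t\delta^{t-1}(g_t+c_t)=G+p\sum_t\delta^{t-1}C_t\lesssim G.$$

**Part 2.** Since $g_t$ is nondecreasing, the last display also gives $0\le g_1\lesssim\Gamma$. For $t\ge2$, the increment (A6) is at most $\rho pC_t+c_t-c_{t+1}+e_t$. Sum and apply Part 1.

**Part 3.** The first bound follows from $Q(u_t-u_s)\le(t-s)\sum_{s<r\le t}Q(v_r)$. For the second, multiply (A1) by $u_s$ and sum by parts. For $t\le1/\rho$,

$$\sum_{s\le t}\delta^{s-1}Q(u_s)=\sum_{s\le t}\delta^{s-1}(g_s-pC_s)+\delta^t\pi_{t+1}\cdot u_t\lesssim t\Gamma,$$

because $|\pi_{t+1}\cdot v_s|\lesssim\Gamma$ by Hölder's inequality. As $\delta^{s-1}\ge1/e$ here, some $s\in[t/2,t]$ has $Q(u_s)\lesssim\Gamma$. Now apply the first bound. $\square$

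### Proof of Theorem 1

Replacing $(m,A)$ by $(\lambda^{p-1}m,\lambda^{p-2}A)$ multiplies $u$ by $\lambda$ and gains by $\lambda^p$. We may therefore assume $\Gamma=1$. We prove a scalar inequality, deduce a local estimate for $u$, bound the loss on one block, and then choose the blocks.

For a differentiable function $f$ and an integer $h$, put

$$R_h[f]=f(h)-(1-h)f(0)-hf(1)-\tfrac12h(h-1)\big(f'(1)-f'(0)\big).$$

This vanishes when $f$ is quadratic.

**Lemma 2.** *There are $\eta>0$ and a power of two $H_0$, depending only on $p\in(1,2)$, such that for all integers $H\ge H_0$ and all $f(\lambda)=|a+(\lambda-\frac12)b|^p$,*

$$\sum_{|h-1/2|>H}|h-\tfrac12|^{-p-2}R_h[f]\le-\eta H^{-1}|b|^p\,\mathbf 1\{|a|\le6H|b|\}.$$

*Proof.* By homogeneity and symmetry, take $b=1$ and $a\ge0$. Put $y=h-\frac12$ and $f_e(y)=\frac12(|a+y|^p+|a-y|^p)$. Pairing $h$ with $1-h$ shows that the sum is twice

$$W=\sum_{y>H}y^{-p-2}\big[f_e(y)-f_e(\tfrac12)-(y^2-\tfrac14)f_e'(\tfrac12)\big].$$

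If $a<\frac12$, then $f_e'(\frac12)\ge\frac14$. For large $H_0$ the bracket is at most $-y^2/8$, so $-W\gtrsim H^{1-p}\ge H^{-1}$.

Suppose $a\ge\frac12$, and define

$$r(z)=\tfrac12(|1+z|^p+|1-z|^p)-1-\tfrac12p(p-1)z^2,\qquad \tilde r(z)=z^{-p-2}r(z).$$

The function $r''$ is positive on $(0,1)$ and decreases on $(1,\infty)$ to a negative limit. Since $r(0)=r'(0)=0$, both $r$ and $r'$ are nonnegative on $[0,1]$, and $r$ changes sign exactly once on $(0,\infty)$. Moreover, $r\asymp z^4$ near zero and $-r\asymp z^2$ near infinity. Two integrations by parts and the substitution $z=1/x$ give

$$\int_0^\infty\tilde r=\frac{p-1}{2(p+1)}\int_0^\infty\big(|x+1|^{p-2}+|x-1|^{p-2}-2x^{p-2}\big)\,dx=0.$$

Indeed, the last integral up to $X>1$ equals $[(X+1)^{p-1}+(X-1)^{p-1}-2X^{p-1}]/(p-1)$, which tends to zero. It follows that

$$\Phi(\sigma):=-\int_\sigma^\infty\tilde r=\int_0^\sigma\tilde r\asymp\min\{\sigma^{3-p},\sigma^{1-p}\}.$$

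Also, $|\tilde r''|$ is $O(z^{-p})$ near zero, integrable near one, and $O(z^{-p-2})$ near infinity. Hence $\int_\sigma^\infty|\tilde r''|\lesssim\sigma^{-2}\Phi(\sigma)$.

The bracket in $W$ equals

$$a^pr(y/a)-a^pr(\tfrac1{2a})-(y^2-\tfrac14)a^{p-1}r'(\tfrac1{2a})\le a^pr(y/a).$$

With $\sigma=H/a$, the midpoint rule now gives

$$W\le a^{-2}\sum_{y>H}\tilde r(y/a)=-a^{-1}\Phi(\sigma)+O\Big(a^{-3}\int_\sigma^\infty|\tilde r''|\Big)=-\frac{\sigma\Phi(\sigma)}H\big(1+O(H^{-2})\big).$$

This is negative for large $H_0$, and $\sigma\Phi(\sigma)\gtrsim1$ when $\sigma\ge1/6$. $\square$

Put $a_t=(v_t+v_{t+1})/2$, $b_t=v_{t+1}-v_t$, and

$$B_t(h)=Q(u_t+hv_{t+1}-u_{t+h})+D(v_t+hb_t,v_{t+h}),$$

$$Y_t(H)=\frac1H\sum_{h=H+1}^{4H}B_t(h)+H^p\sum_i|b_{t,i}|^p\,\mathbf 1\{|a_{t,i}|\le6H|b_{t,i}|\}.$$

The first term of $Y_t$ is the error of linear extrapolation. The second measures trades that are close to reversing. Let $\ell(t)=\min\{t,T-t,1/\rho\}$.

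**Lemma 3.** *Let $r$ be a date, $\ell=\ell(r)$, and $H$ an integer with $H_0\le H\le\ell/100$. Then*

$$\sum_{|t-r|\le\ell/8}Y_t(H)\lesssim\ell\,(H/\ell)^{p+1}.$$

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac18,\frac18]$ and is supported in $(-\frac14,\frac14)$. Let $\chi_t=\chi((t-r)/\ell)$ and $\theta_t=\delta\chi_t-\chi_{t+1}$. Since $\rho\le1/\ell$, their $j$th differences are $O(\ell^{-j})$ and $O(\ell^{-j-1})$, respectively, for $j\le3$.

Write $L(u,v)=Q(u)-m\cdot u+C(v)$, $\zeta_t=(u_t,v_t)$, and $L_t=L(\zeta_t)=C_t-g_t$. Consider integers $h$ with $|h-\frac12|\le\ell/4$. All dates below then lie within $3\ell/4$ of $r$. On this window, Lemma 1 gives $C_t\lesssim1$, $|L_t-L_r|\lesssim1$, and $\sum e_t\lesssim1/\ell$. By (A4) and Cauchy–Schwarz,

$$\sum_tD(v_{t+i},v_{t+j})\lesssim(i-j)^2/\ell.\tag{A7}$$

By (A1), $\nabla L(\zeta_s)=(\delta\pi_{s+1}-\pi_s,\pi_s)$. Hence every sequence $w$ satisfies

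$$\sum_t\chi_t\nabla L(\zeta_{t+h})\cdot(w_t,\Delta w_t)=\sum_t\theta_t\,\pi_{t+h+1}\cdot w_t.\tag{A8}$$

With the convention $\sum_{j=1}^h=-\sum_{j=h+1}^0$ for $h<0$, define

$$J(\lambda)=\sum_t\chi_tL\big(\zeta_t+\lambda(\zeta_{t+1}-\zeta_t)\big),\qquad S(h)=\sum_t\chi_tL_{t+h}-\sum_t\theta_t\sum_{j=1}^h(C_{t+j}-C_{t+1}).$$

Let $\mathcal B(\zeta,\zeta')=L(\zeta)-L(\zeta')-\nabla L(\zeta')\cdot(\zeta-\zeta')$. Then $B_t(h)=\mathcal B(\zeta_t+h(\zeta_{t+1}-\zeta_t),\zeta_{t+h})$. Apply (A8) to

$$w_t=u_t+hv_{t+1}-u_{t+h}=-\sum_{j=1}^h(v_{t+j}-v_{t+1}).$$

By (A3), $\pi_{t+h+1}\cdot(v_{t+j}-v_{t+1})$ differs from $C_{t+j}-C_{t+1}$ by two $D$-terms with lags at most $|h|$. Thus (A7) yields

$$\sum_t\chi_tB_t(h)=J(h)-S(h)+O(|h|^3/\ell^2).\tag{A9}$$

We next compare $S$ with $J$. Clearly $S(0)=J(0)$ and $S(1)=J(1)$. Moving differences onto $\chi$ and $\theta$ shows that the third differences of $S$ are $O(\ell^{-2})$. Furthermore,

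$$\begin{aligned}J'(1)-J'(0)&=\sum_t\chi_t\big[\mathcal B(\zeta_{t+1},\zeta_t)+\mathcal B(\zeta_t,\zeta_{t+1})\big]\\
&=\sum_t\chi_t\big[\mathcal B(\zeta_{t+1},\zeta_t)+\mathcal B(\zeta_{t-1},\zeta_t)\big]+O(\ell^{-2})\\
&=\sum_t\chi_t(L_{t+1}-2L_t+L_{t-1})-\sum_t\theta_t\,\pi_{t+1}\cdot b_t+O(\ell^{-2})\\
&=S(1)-2S(0)+S(-1)+O(\ell^{-2}).\end{aligned}$$

The second line shifts an index and uses $\mathcal B(\zeta_{t-1},\zeta_t)\lesssim e_t$. The third is (A8) with $h=0$ and $w=b$. The fourth uses $\pi_{t+1}\cdot b_t=C_{t+1}-C_t+D(v_t,v_{t+1})$.

Quadratic interpolation of $S$ at $-1,0,1$ therefore turns (A9) into

$$\sum_t\chi_tB_t(h)=R_h[J]+O(|h|^3/\ell^2)=\sum_{t,i}\chi_tR_h[f_{t,i}]+O(|h|^3/\ell^2),\tag{A10}$$

where $f_{t,i}(\lambda)=|a_{t,i}+(\lambda-\frac12)b_{t,i}|^p$. The mean and variance terms have disappeared because they are quadratic in $\lambda$.

Multiply (A10) by $|h-\frac12|^{-p-2}$ and sum over $H<|h-\frac12|\le\ell/4$. The errors sum to $O(\ell^{-p})$, since $p<2$. By convexity, for every integer $h$,

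$$-\sum_iR_h[f_{t,i}]\le\tfrac12h(h-1)\sum_i\big(f'_{t,i}(1)-f'_{t,i}(0)\big)\lesssim h^2e_{t+1}.$$

Thus the truncated sum of the $R_h$-terms exceeds their sum over all $|h-\frac12|>H$ by at most $O(\ell^{1-p}\cdot\ell^{-1})$. Lemma 2 now gives

$$\sum_{h=H+1}^{4H}h^{-p-2}\sum_t\chi_tB_t(h)+\frac\eta H\sum_{t,i}\chi_t|b_{t,i}|^p\,\mathbf 1\{|a_{t,i}|\le6H|b_{t,i}|\}\lesssim\ell^{-p}.$$

Multiply by $H^{p+1}$. $\square$

**Lemma 4.** *Let $I=\{\alpha+1,\dots,\beta\}$ with $|I|\le H$ and $2H<\alpha\le T-6H$. Let $\Pi$ be the least-squares projection onto affine sequences on $I$. If $z_\alpha=u_\alpha$ and $\Delta z=\Pi v$ on $I$, then $z_\beta=u_\beta$ and*

$$\sum_{s\in I}\big[Q(z_s-u_s)+D(\Delta z_s,v_s)\big]\lesssim\sum_{|t-\alpha|\le2H}Y_t(H).$$

*Proof.* The projection preserves sums, so $z_\beta=u_\beta$.

For the first term, put $w^t_s=u_t+(s-t)v_{t+1}-u_s$. For $t,t'\in[\alpha,\beta)$,

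$$H(v_{t+1}-v_{t'+1})=w^t_{s+H}-w^t_s-w^{t'}_{s+H}+w^{t'}_s.$$

Apply $Q$ and average over $s\in(\beta+H,\beta+2H]$ to get $H^2Q(v_{t+1}-v_{t'+1})\lesssim Y_t(H)+Y_{t'}(H)$. An affine fit is at least as good as a constant one, so

$$\sum_{s\in I}Q(z_s-u_s)\le|I|^2\sum_{s\in I}Q((\Pi v-v)_s)\le|I|\sum_{s,s'\in I}Q(v_s-v_{s'})\lesssim\sum_{s\in I}Y_{s-1}(H).$$

For the second term, fix $t\in(\alpha-2H,\alpha-H]$ and put $\tilde v_s=v_t+(s-t)b_t$. Work in one coordinate, suppressing its index. Let $\omega_s=|v_s-\tilde v_s|$, with mean $\bar\omega$ over $I$. The entries of $\Pi$ are bounded in absolute value by $4/|I|$, so $|(\Pi v-v)_s|\le\omega_s+4\bar\omega$. By (A4) and (A5),

$$D((\Pi v)_s,v_s)\lesssim D(\tilde v_s,v_s)+\phi(\tilde v_s;\bar\omega).$$

If $|a_t|>6H|b_t|$, then $|\tilde v_s|\asymp|a_t|$ on $I$, and Jensen's inequality gives

$$\sum_s\phi(\tilde v_s;\bar\omega)\lesssim\sum_s\phi(a_t;\omega_s)\lesssim\sum_sD(\tilde v_s,v_s).$$

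Otherwise $|\tilde v_s|\le9H|b_t|$, and (A5) gives

$$\sum_s\phi(\tilde v_s;\bar\omega)\le\sum_s\omega_s^p\lesssim\sum_sD(\tilde v_s,v_s)+H^{p+1}|b_t|^p.$$

Summing over coordinates yields $\sum_{s\in I}D(\Delta z_s,v_s)\lesssim HY_t(H)$. Average over the $H$ choices of $t$. $\square$

**The calendar.** Fix a large integer $n$. For real $t\in(0,T)$ define

$$w(t)=\ell(t)e^{-\rho t}/\tau,\qquad M(t)=\frac{\ell(t)}{n\,w(t)^{1/4}}.$$

The function $w$ is log-concave, vanishes at both ends, and is of order one at $t_*=\frac12\min\{T,1/\rho\}$. Hence $\{w\ge n^{-3}\}$ is an interval $[t_-,t_+]$ containing $t_*$. We have $t_-\lesssim\tau n^{-3}$, and $M\le n^{-1/4}\ell$ on this interval. From $\ell^{-\alpha}\le t^{-\alpha}+(T-t)^{-\alpha}+\rho^\alpha$ we obtain, for fixed $\alpha\in(0,1)$,

$$\int_0^T\ell(t)^{-\alpha}e^{-(1-\alpha)\rho t}\,dt\lesssim\tau^{1-\alpha}.\tag{A11}$$

Set $t_0=\lceil t_-\rceil$. While $t_j<t_+$, set $t_{j+1}=t_j+H_j$. Here $H_j$ is the largest power of two not exceeding $M(t_j)$ if $M(t_j)\ge H_0$, and $H_j=1$ otherwise. The last node $\bar t$ lies in $[t_+,T]$.

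On each block $M\lesssim H_j$, so the block contributes at least a positive constant to $\int dt/M$. By (A11) with $\alpha=3/4$, there are $O(n)$ blocks.

Let $z$ trade at the constant rate $u_{t_0}/t_0$ up to $t_0$, follow Lemma 4 on each block, and stop trading after $\bar t$. This uses $O(n)$ funds, with schedules that depend only on $(n,p,T,\rho)$. We bound (A2) in three parts.

**The initial segment.** Its contribution is zero if $t_0=1$. Otherwise Lemma 1 bounds it by $O(t_0)=O(\tau n^{-3})$.

**The final segment.** Since $\bar t\ge t_*$, we have $\tau_{\bar t}\gtrsim\tau$. By Lemma 1, the contribution is at most a constant times

$$\sum_{t>\bar t}\delta^{t-1}\Big(1+\frac{t-\bar t}\tau\Big)\lesssim e^{-\rho t_+}\min\{T-t_+,1/\rho\}\le2\tau w(t_+)=2\tau n^{-3}.$$

**The blocks.** Blocks of length one contribute nothing. Group the left endpoints of the others greedily: the first ungrouped endpoint $r$ is grouped with all those in $[r,r+\ell(r)/16]$. These intervals are disjoint.

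Within a group, $H_j\asymp M(r)$, so $H_j$ takes $O(1)$ values. For each value, the intervals $|t-t_j|\le2H_j$ have bounded overlap. For large $n$ they lie within $\ell(r)/8$ of $r$, and $H_j\le\ell(r)/100$. Lemmas 3 and 4 bound the group's contribution by a constant times

$$e^{-\rho r}\ell(r)\Big(\frac{M(r)}{\ell(r)}\Big)^{p+1}\lesssim\int_r^{r+\ell(r)/16}e^{-\rho t}\Big(\frac{M(t)}{\ell(t)}\Big)^{p+1}dt.$$

By (A11) with $\alpha=(p+1)/4$, the total is $O(\tau n^{-(p+1)})$.

Since $G=\tau$, the loss is $O(n^{-(p+1)})$. Take $n$ proportional to $k$. The finitely many small values of $k$ are covered by enlarging $K_p$, because never trading has loss one. $\square$

### Proof of Theorem 2

**A limiting market.** Fix a large $n$, and put $\rho=n^{-3}$, $\tau=n^3$, and $\lambda=n^{(p-2)/2}$. Let $E\subset\mathbb R^{6n+5}$ consist of the vectors

$$\Big(a,\ b,\ (2n+1)^{-1/p}\big(a+w_j,\ a-w_j,\ b-\tfrac jna-\lambda w_j\big)_{|j|\le n}\Big),\qquad a,b,w_j\in\mathbb R.$$

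Confine positions to $E$. Writing $z^a,z^b$ for the first two coordinates, set $m\cdot z=\rho(z^a+z^b)$ and $Q(z)=\frac12\rho^2(z^b)^2$. Then

$$\mathcal G(z)=\sum_t\delta^{t-1}\big[\Delta z^a_t+\Delta z^b_t-C(\Delta z_t)-Q(z_t)\big]\lesssim\tau,\tag{A12}$$

so $\Gamma\lesssim1$. In this proof, $(a_t,b_t,w_{j,t})$ denote the parameters of the optimal trade $v_t$. Lemma 1 gives $|a_t|+|b_t|\lesssim1$.

The $w_{j,t}$ minimize $C$ given $(a_t,b_t)$. Call the minimum $\hat C(a_t,b_t)$. The function $\hat C(a,b)-|a|^p-|b|^p$ is convex and even in each variable. Holding $w$ fixed shows that $\hat C$ is differentiable and exceeds its tangent plane by $O(|\alpha|^p+|\beta|^p)$ at displacement $(\alpha,\beta)$. Therefore

$$p|a|^p\le a\,\partial_a\hat C(a,b)\le\hat C(2a,b)-\hat C(0,b)\lesssim|a|^p,\tag{A13}$$

and likewise for $b$.

Let $\pi^a_t,\pi^b_t$ be the partial derivatives of $\hat C$ at $(a_t,b_t)$. The first-order conditions are

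$$\pi^a_t-\delta\pi^a_{t+1}=\rho,\qquad\pi^b_t-\delta\pi^b_{t+1}=\rho(1-\rho u^b_t).\tag{A14}$$

Boundedness forces $\pi^a_t=1$, so $a_t\asymp1$ by (A13).

**The ratio $\xi_t=b_t/a_t$ crosses an interval slowly.** Suppose $|b_t|\le\eta_0<1$ for all $t\le\tau+1$. Then (A13) and (A14) give

$$(1-1/e)(1-\eta_0)\le\pi^b_1-\delta^\tau\pi^b_{\tau+1}\lesssim\eta_0^{p-1},$$

which fails for small $\eta_0$. Hence $|\xi_t|\ge2\eta_1$ at some $t\le\tau+1$, for a constant $\eta_1\in(0,\frac14]$.

On the other hand, $e_t\ge\rho^2b_t^2$, so Lemma 1 gives $\sum_{t>\tau}b_t^2\lesssim\tau$. Thus $|\xi_t|\le\eta_1$ at some later date $t\le K\tau$, where $K$ is a constant.

Up to date $K\tau$, (A14) gives $|\Delta\pi^b_t|\lesssim\rho$. The terms $|a|^p+|b|^p$ make $\hat C$ strongly convex on bounded sets, uniformly in $n$, so $|\Delta\xi_t|\lesssim\rho$.

We conclude that there is an interval $X\subset[-\frac12,\frac12]$ of length $\eta_1$ such that each $x\in X$ has a first date $t(x)\le K\tau$ with $|\xi_{t(x)}-x|\le K'\rho$, for another constant $K'$. Each date serves a set of $x$ of measure $O(\rho)$.

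**The hedging trades.** By homogeneity, $w_{j,t}=a_t\psi(\xi_t-j/n)$, where $\psi(s)$ minimizes $|1+w|^p+|1-w|^p+|s-\lambda w|^p$. The function $\psi$ is odd. For large $n$, its first-order condition shows that on $[0,2]$ it is the inverse of

$$w\mapsto\lambda w+\Big(\frac{(1+w)^{p-1}-(1-w)^{p-1}}\lambda\Big)^{1/(p-1)},\qquad0\le w<1.$$

The numerator is convex, increasing, and of order $w$. Hence $\psi$ is increasing, concave, and $\lambda^{-1}$-Lipschitz on $[0,2]$, and $\psi(s)\asymp\lambda s^{p-1}$ on $[1/n,2]$. In particular, $\psi_1:=\psi(1/n)\asymp n^{-p/2}$.

For $o\in[0,1/n]$, let $x_i=\min X+o+i/n$ for $0\le i<\lfloor\eta_1n\rfloor$, and let $\Psi_{ij}=\psi(x_i-j/n)$. We claim that, for a constant $\eta_2>0$,

$$\|\Psi-Z\|_F^2\gtrsim n^{1-p}\quad\text{whenever }\operatorname{rank}Z\le\eta_2n,\tag{A15}$$

where $\|\cdot\|_F$ is the Frobenius norm.

Let $\Psi''$ be the Toeplitz matrix of second differences of $\Psi$ in $i$. Along a grid of spacing $1/n$, the increments of $\psi$ are nonnegative, unimodal, and at most $2\psi_1$. Each row and column of $\Psi''$ thus has absolute sum at most $4\psi_1$, so $\|\Psi''\|_{\rm op}\le4\psi_1$.

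The increment over a grid interval containing zero is at least $\psi_1$. Beyond distance $L/n$ from zero, increments are at most $\psi(L/n)/L\lesssim L^{p-2}\psi_1$, which is below $\psi_1/2$ for a large constant $L$. Every row of $\Psi''$ therefore has an entry of order $\psi_1$, and $\|\Psi''\|_F^2\gtrsim n\psi_1^2$.

By the Eckart–Young theorem, a rank-$k$ approximation to $\Psi''$ has squared error at least $\|\Psi''\|_F^2-16k\psi_1^2$. Second differencing has norm at most four and does not increase rank. This proves (A15).

**A market satisfying Assumption 1.** Remove the constraint $z_t\in E$ and replace $A$ by $A+RP+R^{-1}I$, where $P$ projects orthogonally onto $E^\perp$. The bound (A12) persists.

The new optimal trades $v^R_t$ converge to $v_t$ for each $t$ as $R\to\infty$. Indeed, the new gain of $u$ tends to $G$, and the brackets in (A12) are bounded above. Hence $v^R_t$ and $R|Pu^R_t|^2$ stay bounded for each $t$. Any pointwise limit lies in $E$, is optimal by Fatou's lemma, and so equals $u$. Fix $R$ so that $(2n+1)^{1/p}\|v^R_t-v_t\|_\infty\le\rho$ for all $t\le K\tau$.

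Consider any $k$-fund policy $z$ in this market, with $k\le\eta_2n$. Let $\tilde w_{j,t}$ be $\frac12(2n+1)^{1/p}$ times the difference of the first two coordinates in the $j$th triple of $\Delta z_t$. Define $w^R_{j,t}$ from $v^R_t$ in the same way. At the dates $t(x)$ we have $\delta^{t-1}\gtrsim1$ and $|a_t\pm w_{j,t}|\lesssim1$. By (A2) and (A4), the utility forgone is at least a constant times

$$\frac\tau n\int_X\sum_j\min\Big\{1,\Big(\frac{\tilde w_{j,t(x)}-w^R_{j,t(x)}}{a_{t(x)}}\Big)^2\Big\}\,dx.\tag{A16}$$

For each offset $o$, the matrix $Z_{ij}=\tilde w_{j,t(x_i)}/a_{t(x_i)}$ has rank at most $k$. The entries $w^R_{j,t(x_i)}/a_{t(x_i)}$ differ from $\Psi_{ij}$ by $O(\rho/\lambda)=O(n^{-5/2})$. This is a squared Frobenius error of $O(n^{-3})$, which is negligible in (A15).

Since $n^{1-p}\le1$, the integrand in (A16), summed over the points $x_i$, is at least a constant times $n^{1-p}$. Integrating over $o\in[0,1/n]$ shows that (A16) is at least a constant times $\tau n^{-(p+1)}$. The optimal gain is $O(\tau)$. Taking $n$ to be a large multiple of $k$ completes the proof. $\square$

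### Proof of Theorem 3

Rotate coordinates so that $Q(z)=\sum_ia_iz_i^2$. Give scalar sequences, with $s_0=0$, the inner product $\langle s,s'\rangle=\sum\delta^{t-1}s_ts'_t$. Define the self-adjoint operator $\mathcal K$ by $\langle\mathcal Ks,s\rangle=\|\Delta s\|^2$. The lag operator has norm at most $\sqrt\delta$, so $\|s\|\le2\tau\|\Delta s\|$ and the spectrum of $\mathcal K$ lies in $[1/(4\tau^2),4]$.

Let $\nu$ be the spectral measure of the constant sequence $\mathbf 1$; it has mass $\tau$. Coordinate $i$ has optimal path $\frac12m_i(\mathcal K+a_i)^{-1}\mathbf 1$ and gain $\frac14m_i^2f(a_i)$, where $f(a)=\int d\nu(x)/(x+a)$.

**Upper bound.** For $X<4$, take $s_t=\min\{t/L,1\}$ with $L=\lceil X^{-1/2}\rceil$. Then

$$\nu((X,\infty))\le2\|\mathbf 1-s\|^2+2\|\Delta s\|^2/X\lesssim X^{-1/2}.$$

The final bound is trivial for $X\ge4$.

Put $r=\lfloor\sqrt k\rfloor$, $\beta_j=3^j/(4\tau^2)$, and

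$$R(x)=\prod_{j=1}^r\Big(\frac{x-\beta_j}{x+\beta_j}\Big)^r.$$

Then $|R|\le1$ on $[0,\infty)$ and $|R|\le2^{-r}$ on $[1/(4\tau^2),\beta_r]$. For every $a>0$, the function $(1-R(a)R(x))/(x+a)$ is a polynomial of degree below $r^2$ divided by $\prod_j(x+\beta_j)^r$. Using it in place of $1/(x+a)$ in each coordinate therefore gives a policy with at most $r^2\le k$ funds.

Since $1/(x+a)$ is decreasing in $x$, the relative loss in each coordinate is

$$\frac{R(a)^2}{f(a)}\int\frac{R(x)^2}{x+a}\,d\nu(x)\le4^{-r}+\frac{\nu((\beta_r,\infty))}\tau\lesssim3^{-r/2}.$$

**Lower bound.** Take $T=\infty$ and $k+1$ assets, indexed by $0\le j\le k$. Set

$$w_j=\tfrac12e^{-j/\sqrt k},\quad\rho=w_k,\quad\zeta_j=\frac{1-w_j}{1+w_j},\quad r_j=\frac{\zeta_j}{\sqrt\delta},\quad a_j=\frac{(1-r_j)(1-\delta r_j)}{r_j}\in(0,3).$$

By (A1), the optimal trades in asset $j$ are proportional to $r_j^{t-1}$. Choose $m_j$ so that these sequences have unit norm. Then $G\le(k+1)(1+12\tau^2)$.

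The trade sequences of a $k$-fund policy lie in a $k$-dimensional space. By (A2) and Eckart–Young, the utility forgone is at least the smallest eigenvalue of the Gram matrix of the optimal trade sequences. This eigenvalue is at least $(\sum_jd_j^{-2})^{-1}$, where $d_j$ is the distance from the $j$th sequence to the span of the others. Cauchy's determinant formula gives

$$d_j=\prod_{i\ne j}\frac{|\zeta_i-\zeta_j|}{1-\zeta_i\zeta_j}=\prod_{i\ne j}\tanh\frac{|i-j|}{2\sqrt k}\ge\exp\Big(2\sqrt k\int_0^\infty\log\tanh\frac x2\,dx\Big).$$

The integral is finite and $\tau=2e^{\sqrt k}$, so the loss is at least $e^{-K\sqrt k}$. $\square$

### Proof of Proposition 1

Let $\mathbb E$ denote the average over $t$ with weights $\rho\delta^{t-1}$. For a schedule $s$ with $s_0=0$, put $\sigma=\Delta s/\rho$. Summation by parts gives $\mathbb E\sigma=\mathbb Es$.

**Part 1.** Since $\mathbb Ev=\rho\,\mathbb Eu$, Jensen's inequality gives

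$$\rho G\le\max_y\ \big[m\cdot y-Q(y)-\rho^pC(y)\big].$$

The maximizer $y$ corresponds to $\hat x$. With $c=\rho^pC(y)$, it satisfies $m\cdot y=2Q(y)+pc$, so the maximum is $Q(y)+(p-1)c$.

For $\sigma\ge0$, the weighted arithmetic-geometric mean inequality gives $\sigma^p\le(2-p)\sigma+(p-1)\sigma^2$. Hence

$$\rho\,\mathcal G(sy)=Q(y)\,\mathbb E(2s-s^2)+c\,\mathbb E(p\sigma-\sigma^p)\ge Q(y)\,\mathbb E(2s-s^2)+(p-1)c\,\mathbb E(2\sigma-\sigma^2).$$

For the stated schedule, summing geometric series gives

$$\mathbb Es=\mathbb E\sigma=\mathbb E\sigma^2=1-\frac\delta{(1+\delta)^2},\qquad\mathbb Es^2=\frac{1+\delta^2}{1+\delta}\,\mathbb E\sigma^2\le\mathbb E\sigma^2.$$

The claim follows.

**Part 2.** Use the notation of the preceding proof, with two assets whose optimal gains are in the ratio $1:2$. With schedule $s$, an asset with parameter $a$ retains at most the fraction

$$\frac{\tau(\mathbb Es)^2}{f(a)\,(a\,\mathbb Es^2+\rho^2\,\mathbb E\sigma^2)}$$

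of its gain. As $a\to0$, $f(a)\to\tau/\rho^2$, because $\mathcal K^{-1}\mathbf 1$ is the sequence $t/\rho$. As $a\to\infty$, $af(a)\to\tau$.

Let $a_1\to0$ and $a_2\to\infty$. Uniformly in $s$, the overall fraction retained is at most $\alpha/3+2\beta/3+o(1)$, where $\alpha=(\mathbb E\sigma)^2/\mathbb E\sigma^2$ and $\beta=(\mathbb Es)^2/\mathbb Es^2$.

We may normalize $\mathbb Es=1$, since nothing is retained if $\mathbb Es=0$. Summation by parts gives $2\mathbb E(s\sigma)=\mathbb Es^2+\rho\,\mathbb E\sigma^2$. The Cauchy–Schwarz inequality for the covariance of $s$ and $\sigma$ then reads

$$(1/\beta-2+\rho/\alpha)^2\le4(1/\alpha-1)(1/\beta-1).$$

The left side is at least $(1/\beta-2)^2-2\rho/\alpha$. Rearranging gives $\alpha\le4\beta(1-\beta)+2\rho$. Therefore

$$\alpha/3+2\beta/3\le2\beta-\tfrac43\beta^2+\rho\le\tfrac34+\rho.$$

Let $\rho\to0$. $\square$
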